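\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ind}{\mathbf{1}_{[0,x]}}

\title{\bf A reflection proof of the probabilistic discrepancy bound\\
for Monte Carlo point sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aistleitner and Hofer showed that, with probability at least $q$, the
star-discrepancy of $N$ independent uniform points in $[0,1]^s$ is at most
$5.7\,(4.9\,s+\log((1-q)^{-1}))^{1/2}N^{-1/2}$. Their proof and its later
refinements rest on bracketing covers and dyadic chaining. We give a short,
self-contained proof which needs neither. After attaching random signs to the
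points, we remove the coordinates one at a time by L\'evy's reflection argument,
at the cost of a factor $2$ each. It follows that the star-discrepancy exceeds
$\ve$ with probability at most $2^{s+2}e^{-N\ve^2/4}$. This gives the theorem of
Aistleitner and Hofer for all $s$, $N$ and $q$, with $2$ and $2.08$ in place of
$5.7$ and $4.9$.
\end{abstract}

\section{Introduction and statement of results}

Let $n^*(s,\ve)$ be the \emph{inverse of the star-discrepancy}, that is, the
least $N$ for which some $N$ points in $[0,1]^s$ have star-discrepancy
$D_N^*\le\ve$. It grows linearly with the dimension. Indeed, Heinrich, Novak,
Wasilkowski and Wo\'zniakowski \cite{hnww} showed that
$n^*(s,\ve)=O(s\ve^{-2})$, and Hinrichs \cite{hin} gave a lower bound of order
$s\ve^{-1}$ for small $\ve$. The upper bound comes from the fact that a Monte
Carlo point set $\mathcal P_N$, which consists of $N$ independent uniform points,
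satisfies
\begin{equation}\label{exist}
D_N^*(\mathcal P_N)\le c_{\mathrm{abs}}\frac{\sqrt s}{\sqrt N}
\end{equation}
with positive probability, where $c_{\mathrm{abs}}$ is an absolute constant. For
such point sets and $N\ge s$ this order is best possible, see Doerr \cite{doe}.
Aistleitner \cite{ais} obtained the explicit value $c_{\mathrm{abs}}=10$.
Aistleitner and Hofer \cite[Theorem 1]{ah} then proved that for all $s,N\ge1$ and
$q\in(0,1)$ the inequality
\begin{equation}\label{ahbound}
D_N^*(\mathcal P_N)\le 5.7\sqrt{4.9+\frac{\log\left((1-q)^{-1}\right)}{s}}\,
\frac{\sqrt s}{\sqrt N}
\end{equation}
holds with probability at least $q$.

\medskip
The argument in \cite{hnww} uses deep results of Talagrand and Haussler on
Vapnik--Chervonenkis classes. The proof of \eqref{ahbound} starts from Gnewuch's
bound \cite{gne} for bracketing numbers. It decomposes each box along a chain of
finer and finer covers, applies the inequality of Hoeffding or Bernstein on each
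level, and sums the errors. Gnewuch and Hebbinghaus \cite{gh}, Gnewuch, Pasing
and Wei\ss{} \cite{gpw}, Wei\ss{} \cite{wei} and Suzuki \cite{suz} reduced the
constants by refining this scheme. The last of these papers shows that point sets
satisfying \eqref{exist} exist with $c_{\mathrm{abs}}=2.3463$.

\medskip
The purpose of this note is to prove \eqref{ahbound} without covers, without
chaining, and without counting boxes at all. The only probabilistic inequalities
we take for granted are those of Jensen and Markov. We obtain the following
statement.

\begin{theorem}\label{th1}
Let $s\ge1$ and $N\ge1$, and let $X_1,\dots,X_N$ be independent and uniformly
distributed on $[0,1]^s$. Then for every $\ve>0$
\begin{equation}\label{tail}
\Prob\bigl(D_N^*(X_1,\dots,X_N)>\ve\bigr)\le 2^{s+2}e^{-N\ve^2/4}.
\end{equation}
Consequently, for every $q\in(0,1)$, with probability at least $q$ we have
\begin{equation}\label{main}
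D_N^*(X_1,\dots,X_N)\le
2\sqrt{\Bigl(1+\frac2s\Bigr)\log2+\frac{\log\left((1-q)^{-1}\right)}{s}}\,
\frac{\sqrt s}{\sqrt N}.
\end{equation}
\end{theorem}

Since $(1+2/s)\log2\le3\log2<2.08$, inequality \eqref{main} implies
\eqref{ahbound} for all $s$, $N$ and $q$. The table lists the factor $c(q,s)$ in
front of $\sqrt s/\sqrt N$ in \eqref{main}, rounded upwards. The corresponding
entries in \cite{ah} range from $12.62$ to $13.48$.
\begin{center}
\begin{tabular}{|l||r|r|r|r|r|}
\hline
$q$ & 0.01 & 0.5 & 0.9 & 0.99 & 0.999\\
\hline
$c(q,10)$ & 1.83 & 1.90 & 2.07 & 2.28 & 2.47\\
\hline
$c(q,100)$ & 1.69 & 1.69 & 1.71 & 1.74 & 1.77\\
\hline
\end{tabular}
\end{center}
The chaining bound in \cite[Theorem 3.5]{gpw} has a smaller coefficient of
$\log((1-q)^{-1})$, so it remains better than \eqref{main} when this logarithm is
large compared with $s$. For small $q$, on the other hand, Theorem~\ref{th1}
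improves on the constant of \cite{suz}.

\begin{cor}\label{co1}
For all $s\ge1$ and $N\ge1$ there are $N$ points in $[0,1]^s$ whose
star-discrepancy is at most $2.15\sqrt{s/N}$.
\end{cor}

Indeed, for $s\ge3$ and $\ve=2.15\sqrt{s/N}$ the right-hand side of \eqref{tail}
is less than $1$, because $\frac53\log2<2.15^2/4$. For $s=1$ the midpoints
$(2n-1)/(2N)$ have discrepancy $1/(2N)$. For $s=2$ take the $m\times m$ grid of
midpoints with $m=\lfloor\sqrt N\rfloor$, which has discrepancy at most $1/m$,
and add $N-m^2\le2m$ arbitrary points. Then $ND_N^*\le m+2m<2.15\sqrt{2N}$.

\medskip
The idea behind Theorem~\ref{th1} is as follows. Give each point a random sign,
and suppose that the signs in some anchored box add up to more than $t$. Reveal
the signs in the order of one coordinate, stop as soon as such a box appears, and
extend this box to the end of the cube in that direction. The points which are
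added carry fresh signs, so with probability at least $1/2$ the sum still exceeds
$t$. After $s$ such steps the only box left is the whole cube. The total loss is
a factor $2^s$, which against a Gaussian tail produces the $\sqrt s$ in
\eqref{main}.

\medskip
The ingredients are classical. Lemma~\ref{levy} below is a one-sided form of
L\'evy's inequality for random vectors, with its usual proof (compare
\cite[Chapter 2]{lt}). Applying a maximal inequality once per coordinate is a
standard device for multiparameter processes, see Wichura \cite{wic} and Cairoli
\cite{cai}, and Lemma~\ref{boxes} is a version of the multiparameter L\'evy
inequality (see Paranjape and Park \cite{pp}). For symmetrization by a second
sample and by random signs we refer to Vapnik and Chervonenkis \cite{vc} and to
Gin\'e and Zinn \cite{gz}. The closest relatives of our argument are the
treatment of two samples in dimension one by reflection, due to Gnedenko and
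Korolyuk \cite{gk}, and the exponential bounds for the empirical process in fixed
dimension which are derived from maximal inequalities after Poissonization, see
Einmahl \cite{ein} and the references there. The monotonicity argument which
gives \eqref{step2} is modelled on the familiar way of passing between a Poisson
and a fixed sample size. Our contribution is the observation that these tools,
suitably combined, give the correct dependence on the dimension. We are not aware
of an earlier proof of \eqref{exist} or \eqref{ahbound} along these lines.

\section{Preliminaries}

For $x=(x_1,\dots,x_s)\in[0,1]^s$ let $[0,x]=[0,x_1]\times\dots\times[0,x_s]$,
and let $\lambda$ be Lebesgue measure. The star-discrepancy of
$z_1,\dots,z_N\in[0,1]^s$ is
$$
D_N^*(z_1,\dots,z_N)=\sup_{x\in[0,1]^s}
\left|\frac1N\sum_{n=1}^N\ind(z_n)-\lambda([0,x])\right|.
$$
For points in $[0,1)^s$, half-open boxes give the same value. By continuity from
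above, all suprema over $x$ may be restricted to rational $x$, so they are
measurable.

We write $[k]=\{1,\dots,k\}$ and $[0]=\emptyset$. By \emph{random signs} we mean
independent random variables $\sigma_1,\dots,\sigma_m$ which take the values
$\pm1$ with probability $1/2$ each. For $A\subset[m]$ we put
$\sigma(A)=\sum_{n\in A}\sigma_n$.

\begin{lemma}\label{levy}
Let $\sigma_1,\dots,\sigma_m$ be random signs and let $\mathcal A$ be a non-empty
family of subsets of $[m]$. Then for every real $t$
$$
\Prob\Bigl(\max_{0\le k\le m}\,\max_{A\in\mathcal A}\sigma(A\cap[k])>t\Bigr)
\le2\,\Prob\Bigl(\max_{A\in\mathcal A}\sigma(A)>t\Bigr).
$$
\end{lemma}

\begin{proof}
List the pairs $(k,A)$ in a fixed order in which $k$ is non-decreasing. Let
$E_{k,A}$ be the event that $(k,A)$ is the first pair with $\sigma(A\cap[k])>t$.
These events partition the event on the left-hand side, and $E_{k,A}$ depends
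only on $\sigma_1,\dots,\sigma_k$. The sum $\sigma(A\setminus[k])$ is therefore
independent of $E_{k,A}$, and by symmetry it is non-negative with probability at
least $1/2$. If it is non-negative and $E_{k,A}$ occurs, then $\sigma(A)>t$.
Hence
\[
\Prob\Bigl(\max_{A\in\mathcal A}\sigma(A)>t\Bigr)
\ge\sum_{k,A}\Prob\bigl(E_{k,A}\cap\{\sigma(A\setminus[k])\ge0\}\bigr)
\ge\frac12\sum_{k,A}\Prob(E_{k,A}).\qedhere
\]
\end{proof}

\begin{lemma}\label{boxes}
Let $z_1,\dots,z_m\in[0,1]^s$ be fixed and let $\sigma_1,\dots,\sigma_m$ be
random signs. Then for every $u>0$
$$
\E\exp\Bigl(u\max_{x\in[0,1]^s}\sum_{n=1}^m\sigma_n\ind(z_n)\Bigr)
\le2^se^{mu^2/2}.
$$
\end{lemma}

\begin{proof}
For $0\le j\le s$ let $\mathcal A_j$ consist of the sets $\{n:z_n\in[0,x]\}$,
where $x\in[0,1]^s$ satisfies $x_i=1$ for all $i>j$. Put
$M_j=\max_{A\in\mathcal A_j}\sigma(A)$. Then $M_0=\sigma_1+\dots+\sigma_m$, and
$M_s$ is the maximum in the lemma.

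Fix $j\ge1$, and renumber the points, together with their signs, so that their
$j$-th coordinates are non-decreasing. The condition that the $j$-th coordinate
be at most $x_j$ now selects an initial segment $[k]$ of the indices. So every
member of $\mathcal A_j$ has the form $A\cap[k]$ with $A\in\mathcal A_{j-1}$, and
Lemma~\ref{levy} gives $\Prob(M_j>t)\le2\,\Prob(M_{j-1}>t)$. Thus
$\Prob(M_s>t)\le2^s\,\Prob(M_0>t)$ for all real $t$, and
\[
\E e^{uM_s}=\int_{-\infty}^{\infty}ue^{ut}\,\Prob(M_s>t)\,dt
\le2^s\E e^{uM_0}=2^s(\cosh u)^m\le2^se^{mu^2/2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th1}}

Extend the sample to $2N$ independent uniform points $X_1,\dots,X_{2N}$, and let
$\sigma_1,\dots,\sigma_{2N}$ be random signs independent of them. Fix $u>0$. We
compare the three functions
\begin{align*}
\Delta(x)&=\sum_{n=1}^N\ind(X_n)-N\lambda([0,x]),\\
T(x)&=\sum_{n=1}^N\ind(X_n)-\sum_{n=N+1}^{2N}\ind(X_n),\\
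S(x)&=\sum_{n=1}^{2N}\sigma_n\ind(X_n).
\end{align*}
All suprema below are taken over $x\in[0,1]^s$. Note that
$ND_N^*(X_1,\dots,X_N)=\sup|\Delta|$.

\medskip
Let $\E'$ denote integration over $X_{N+1},\dots,X_{2N}$ only. Since
$\Delta(x)=\E'T(x)$ for every $x$, we have $\sup(\pm\Delta)\le\E'\sup(\pm T)$.
Exchanging the two halves of the sample turns $T$ into $-T$. So for either choice
of sign, Jensen's inequality gives
\begin{equation}\label{step1}
\E e^{u\sup(\pm\Delta)}\le\E e^{u\sup T}.
\end{equation}

By symmetry, with probability at least $1/2$ at least $N$ of the $2N$ signs are
$+1$. Fix any such outcome of the signs, and a set $J$ of exactly $N$ indices
with sign $+1$. The other $N$ signs are at least $-1$, so for every $x$
$$
S(x)\ge\sum_{n\in J}\ind(X_n)-\sum_{n\in[2N]\setminus J}\ind(X_n).
$$
The points are i.i.d.\ and independent of the signs, so the supremum of the
right-hand side has the same distribution as $\sup T$. Averaging over these
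outcomes and discarding the others, we get
\begin{equation}\label{step2}
\E e^{u\sup S}\ge\frac12\E e^{u\sup T}.
\end{equation}

Now fix the points instead of the signs. Lemma~\ref{boxes} with $m=2N$ shows that
$\E e^{u\sup S}\le2^se^{Nu^2}$. Together with \eqref{step1}, \eqref{step2} and
Markov's inequality this yields
$$
\Prob\bigl(\sup|\Delta|>N\ve\bigr)
\le e^{-uN\ve}\left(\E e^{u\sup\Delta}+\E e^{u\sup(-\Delta)}\right)
\le2^{s+2}e^{Nu^2-uN\ve}.
$$
The choice $u=\ve/2$ proves \eqref{tail}. The right-hand side of \eqref{tail}
equals $1-q$ when
$$
\ve=2\sqrt{\frac{(s+2)\log2+\log\left((1-q)^{-1}\right)}{N}}.
$$
This proves \eqref{main}, and with it \eqref{ahbound}.\qed

\end{document}
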